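# Large deviations for nearly rotation-invariant projections of $p$-radial distributions on $\ell_p^n$-balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $k\ge2$ and $p\in[1,\infty)$, $p\ne2$. We ask how likely it is that the projection of a $p$-radial distribution on the $\ell_p^n$-ball along a uniform random $k$-frame is rotation invariant up to an error $e^{-s}$ in total variation. We find the logarithmic asymptotics of this probability, with the exact constant, for $s=n^{\beta+o(1)}$, $0<\beta<1/k$, under a concentration assumption on the radial part. The answer depends neither on $p$ nor on the radial part. At $s\asymp n^{1/(k+1)}\log n$ it gives a large deviation principle with speed $n\log n$, whose rate function is a power up to a critical point and affine beyond it. The assumption holds for the uniform distribution, the cone measure and their coordinate projections. For these we also show that the smallest error over all frames is $e^{-\Theta(n)}$ if $k=2$ and $e^{-\Theta(n^{1/(k-1)}\log n)}$ if $k\ge3$.

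**Keywords.** Large deviation principle, $\ell_p^n$-ball, random projection, spherical design, Stiefel manifold

**MSC:** 52A23, 60F10

## 1 Introduction

Low-dimensional projections of a high-dimensional distribution are usually more symmetric than the distribution itself. By Klartag's central limit theorem [11], most projections of an isotropic convex body are nearly Gaussian. For unconditional bodies such as the $\ell_p^n$-balls, the error in a typical direction is $O(1/n)$ [12], and polynomial bounds are known for higher-dimensional projections [15]. Without convexity the Gaussian limit may be lost, but every absolutely continuous measure in sufficiently high dimension still has a nearly radial projection [13].

Large deviations theory describes the exceptions. Let
$$\mathbb V_{n,k}=\{V\in\mathbb R^{k\times n}:VV^T=I_k\}$$
be the Stiefel manifold and let $V_{n,k}$ be uniformly distributed on it. For a random vector $X^{(n)}$ in $\mathbb R^n$ and a fixed $V$, write $\mu_{VX^{(n)}}$ for the law of $VX^{(n)}$. A large deviation principle (LDP) with speed $n$ for the random measure $\mu_{V_{n,k}X^{(n)}}$ was proved for the cube and $k=1$ by Johnston, Kabluchko and Prochno [8]. It was extended to product measures and $\ell_p^n$-balls by Kabluchko and Prochno [9], and to $p$-radial distributions by Kaufmann, Sambale and Thäle [10].

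These results count the frames whose projection is unusually far from the limit. We consider the opposite event: *how round can a projection be, and how many frames give an unusually round one?* We measure the lack of roundness by
$$\Delta_n(V):=\sup_{O\in\mathrm O(k)}d_{\rm TV}\big(\mu_{VX^{(n)}},\mu_{OVX^{(n)}}\big).\tag{1.1}$$
Up to a factor $2$, this is the total variation distance from $\mu_{VX^{(n)}}$ to the set of $\mathrm O(k)$-invariant measures. It does not depend on the scaling of $X^{(n)}$, and it vanishes for $2$-radial distributions.

The LDPs above cannot estimate the event $\{\Delta_n(V_{n,k})\le e^{-s_n}\}$ with $s_n\to\infty$, because their rate functions vanish at a rotation-invariant measure. To our knowledge this event has not been studied. We determine its logarithmic asymptotics for $s_n=n^{\beta+o(1)}$, $0<\beta<1/k$, when $p\ne2$ and the radial part is sufficiently concentrated. A phase transition occurs within this range. Below it, the probability is that of satisfying a growing number of essentially independent moment equations. Above it, a cheaper strategy is to shrink almost all columns of the frame and let a few long columns form a spherical design.

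The link between designs and the isotropy of sums of even powers is classical [6, 14], and we use the existence theorems of Bondarenko, Radchenko and Viazovska [3] and of Dai and Feng [5]. Random approximate cubatures, and the matching of moments in small cells, were studied by Peled [16]. The main new ingredients here are matching upper and lower small-ball estimates for the empirical moments of $n$ Gaussian points, up to a degree of order $n^{1/(k+1)}$ (Lemmas 4.4 and 4.5). The upper estimate is a Gaussian-weighted, multivariate relative of the convergence theorem for the singular integral in Tarry's problem [1].

Section 2 collects notation and tools, Section 3 states the results, and Section 4 proves them.

## 2 Preliminaries

Throughout, $k\ge2$ and $p\in[1,\infty)\setminus\{2\}$ are fixed and $n$ is large. The constants $c,C>0$ may change from line to line and depend only on $p$, $k$ and other fixed parameters. We write $|\cdot|$ for the Euclidean norm and $B_R$ for the centred ball of radius $R$ in $\mathbb R^k$. The uniform probability measure on a Euclidean sphere is $\sigma$, and
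$$D_m:=\binom{m+k-1}{k-1}$$
is the dimension of the space of forms of degree $m$ on $\mathbb R^k$.

Let $Z=(Z_1,\dots,Z_n)$ have independent coordinates with density proportional to $e^{-|x|^p/p}$. Let $W_n\ge0$ be independent of $Z$, with law $\mathbf W_n$. The $p$-radial distribution $\mathbf P_{n,p,\mathbf W_n}$ of Barthe, Guédon, Mendelson and Naor [2] is the law of
$$X^{(n)}=\frac{Z}{(\|Z\|_p^p+W_n)^{1/p}}=\Theta_nY,\qquad Y=\frac Z{\|Z\|_p},\qquad\Theta_n^p=\frac{\|Z\|_p^p}{\|Z\|_p^p+W_n}.\tag{2.1}$$
The vector $Y$ follows the cone measure and is independent of $(\|Z\|_p,W_n)$.

We speak of the *gamma case* if $\mathbf W_n$ is the gamma distribution with shape $m_n/p$ and rate $1/p$, for an arbitrary sequence $m_n\ge0$. The choice $m_n=0$, meaning $W_n=0$, gives the cone measure, and $m_n=p$ gives the uniform distribution on the ball. Coordinate projections of these two measures from any higher dimension are also of this form [2]. In the gamma case, $X^{(n)}$ is independent of $\|Z\|_p^p+W_n$.

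We need the following special case of [5, Theorem 1.1]. For $w=1$ it is the main result of [3], and the points are then called a spherical $m$-design.

**Proposition 2.1.** *Let $w:\mathbb S^d\to[1/2,3/2]$ satisfy $\int w\,d\sigma=1$. For all integers $m\ge1$ and $L\ge C_dm^d$ there are $z_1,\dots,z_L\in\mathbb S^d$ with $\sum_jP(z_j)=L\int Pw\,d\sigma$ for every polynomial $P$ of degree at most $m$.*

We also use classical inequalities for a real polynomial $P$ of degree at most $m\ge1$; see, for example, [4].

* **(P1)** (V. Markov) If $|P|\le1$ on $[-1,1]$, the coefficient of $x^j$ has modulus at most $m^j/j!$. Hence, in $k$ variables, $\sup_{B_1}|P|$ and the sum of the moduli of the coefficients agree up to a factor $C^m$.
* **(P2)** (Pólya) If $P$ is univariate and monic of degree $m$, then $\{|P|\le t^m\}$ has length at most $4t$.
* **(P3)** (Bernstein, A. Markov) If $|P|\le1$ on $B_1$, its derivatives of order $j$ are bounded by $C_jm^j$ on $B_{3/4}$ and by $C_jm^{2j}$ on $B_{1+m^{-2}}$.
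* **(P4)** (Nikolskii) On $\mathbb S^d$ one has $\sup|P|\le Cm^{d/2}\|P\|_{L^2(\sigma)}$.

Finally, let $S_m$ be a sum of $m$ independent copies of a fixed bounded random vector in $\mathbb R^d$ whose characteristic function has modulus less than $1$ away from the origin. Stone's local limit theorem [18] implies, for each $A>0$ and all large $m$,
$$\mathbb P(|S_m-\mathbb ES_m-z|\le1)\ge c_Am^{-d/2}\qquad\text{whenever }|z|\le A\sqrt m.\tag{2.2}$$

## 3 Main Results

Let $X^{(n)}\sim\mathbf P_{n,p,\mathbf W_n}$ and define $\Delta_n$ by (1.1). Our concentration assumption is that, for some constants $b_n>0$,
$$\text{the sequence }\ n^{1/k}\Big(\frac{n+W_n}{b_n}-1\Big)\ \text{ is tight.}\tag{H}$$
In the gamma case it holds with $b_n=n+m_n$, since $W_n$ has mean $m_n$ and variance $pm_n$. Put
$$M_*:=\big(2^{-k}(k+1)!\,n\big)^{1/(k+1)},\qquad
J(x):=\begin{cases}x^{k+1},&0\le x\le1,\\(k+1)x-k,&1<x\le\infty.\end{cases}$$

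**Theorem 3.1.** *Fix $k\ge2$ and $p\in[1,\infty)$, $p\ne2$, and assume (H). If $\log s_n/\log n\to\beta\in(0,1/k)$, then*
$$-\log\mathbb P\big(\Delta_n(V_{n,k})\le e^{-s_n}\big)\sim\frac n2\,\log\Big(\frac n{s_n}\Big)\,J\Big(\frac{s_n}{M_*\log(n/s_n)}\Big).$$

Away from the critical exponent, the right-hand side is asymptotic to
$$\frac{2^{k-1}}{(k+1)!}\,\frac{s_n^{k+1}}{((1-\beta)\log n)^k}\quad\text{if }\beta<\frac1{k+1},\qquad\qquad
\frac{(k+1)n}{2M_*}\,s_n\quad\text{if }\beta>\frac1{k+1}.$$
At the critical scale both branches appear in one LDP.

**Corollary 3.2.** *For $k$, $p$ and $W_n$ as in Theorem 3.1, the random variables*
$$\frac{k+1}k\cdot\frac{-\log\Delta_n(V_{n,k})}{M_*\log n}$$
*satisfy an LDP on $[0,\infty]$ with speed $n\log n$ and good rate function $\frac k{2(k+1)}J$.*

In [10], the set on which the rate function is finite depends on $p$ and on the limit of the rescaled $W_n$. Here the rate function depends only on $k$.

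The next result identifies the scale at which the probability in Theorem 3.1 becomes zero. Let $r_{n,2}:=n$, and $r_{n,k}:=n^{1/(k-1)}\log n$ for $k\ge3$.

**Theorem 3.3.** *Fix $k\ge2$ and $p\in[1,\infty)$, $p\ne2$. In the gamma case, for all large $n$,*
$$e^{-Cr_{n,k}}\le\inf_{V\in\mathbb V_{n,k}}\Delta_n(V)\le e^{-cr_{n,k}},$$
*where $c,C$ depend only on $p$ and $k$. The upper bound holds for every choice of $\mathbf W_n$.*

We do not determine the constants in Theorem 3.3, nor the probability for $s_n$ between $n^{1/k}$ and $r_{n,k}$.

The independence of $p$ rests on the fact that few cumulants of $Z_1$ are abnormally small. Write
$$\varphi(t):=\mathbb Ee^{itZ_1},\qquad\log\varphi(t)=\sum_{\ell\ge1}c_\ell t^{2\ell}\quad\text{near }0,$$
and fix $C_0\ge1$ with $|c_\ell|\le C_0^\ell$ for all $\ell$.

**Lemma 3.4.** *Let $p\in[1,\infty)$, $p\neq2$. For every $\delta>0$ there is $C$ such that $\{\ell:|c_\ell|\ge C^{-\ell}\}$ has lower density at least $1-\delta$.*

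We call the elements of this set *good*, always taking $\delta<1/4$. Every interval $[x,2x]$ with $x$ large then contains a good integer. The lemma is proved at the end of the paper.

## 4 Proofs

For a matrix $A$ with columns $x_j\in\mathbb R^k$, set
$$d_\ell(A):=\sup_{|u|=|u'|=1}\Big|\sum_j\langle x_j,u\rangle^{2\ell}-\sum_j\langle x_j,u'\rangle^{2\ell}\Big|.$$
Since $\|\cdot\|_{2\ell}\le\|\cdot\|_2$,
$$|d_\ell(A)-d_\ell(A')|\le C\ell\|A-A'\|_{\rm op}\quad\text{if }\|A\|_{\rm op}\le1\text{ and }\|A-A'\|_{\rm op}\le1/\ell.\tag{4.1}$$
For $V\in\mathbb V_{n,k}$ with columns $v_j$, let $a=a(V):=\max_j|v_j|^2$. Then $a\ge k/n$ and $d_1(V)=0$. For unit $u$ we have $\sum_j\langle v_j,u\rangle^{2\ell}\le a^{\ell-1}$, so $d_\ell(V)\le a^{\ell-1}$.

We repeatedly use that multiplying $X^{(n)}$ by an independent positive random variable cannot increase (1.1). The first three lemmas compare $\Delta_n(V)$ with the numbers $d_\ell(V)$.

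**Lemma 4.1.** *There is $K=K(p,k)\in\mathbb N$ with the following property. Suppose that $a\le1/(2K)$ and that at least $K$ columns of $V$ have length at most $1/(8\sqrt n)$. Then for every $\mathbf W_n$ and every integer $M\ge1$,*
$$\Delta_n(V)\le n^C\Big[\sum_{\ell=2}^M(C\ell)^\ell d_\ell(V)+(CMa)^M\Big].$$

*Proof.* By (2.1) it suffices to treat $n^{1/p}Y$, whose law is that of $Z$ given $\|Z\|_p^p=n$. Put $\Phi(t,y)=\mathbb E\exp(itZ_1-iy|Z_1|^p/p)$. We claim that
$$|\Phi(t,y)|\le e^{-c\min(t^2,1)},\qquad|\Phi(t,y)|\le C\big||t|-|y|\big|^{-c}.\tag{4.2}$$
The first bound follows from $|\Phi|^2\le\mathbb E\cos^2(tZ_1)=(1+\varphi(2t))/2$. For $p=1$, the second follows from $2\Phi=(1+i(y-t))^{-1}+(1+i(y+t))^{-1}$. For $p>1$, integration by parts gives $|\Phi|\le C(1+|y|)/|t|$. Van der Corput's second derivative test on $|y|^{-\varepsilon}\le|x|\le|y|^\varepsilon$, with $\varepsilon$ small, gives $|\Phi|\le C|y|^{-c}$. Using the former when $y^2\le|t|$ and the latter otherwise proves (4.2).

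Fix a unit vector $u$ and $\tau\ge0$. Put $\theta_j=\langle v_j,u\rangle$ and $\Pi(\tau u,y)=\prod_j\Phi(\tau\theta_j,y)$. Since $\sum\theta_j^2=1$, at least $K$ indices satisfy $|\theta_j|\ge1/(2\sqrt n)$. Use these if $|y|\le\tau/(4\sqrt n)$, and the short columns otherwise. In both cases $K$ indices satisfy
$$\big||\tau\theta_j|-|y|\big|\ge c(\tau+|y|)/\sqrt n.$$
Moreover, $\sum_j\min(\tau^2\theta_j^2,1)\ge\min(\tau^2,1/a)$. For $K$ large, the geometric mean of the two resulting bounds on $\Pi$ gives
$$|\Pi(\tau u,y)|\le n^C(1+\tau+|y|)^{-k-2}e^{-c\min(\tau^2,1/a)}.\tag{4.3}$$
By Fourier inversion in the variable $\|Z\|_p^p/p$, the characteristic function of $n^{1/p}VY$ is
$$\psi(t)=\kappa_n\int_{\mathbb R}e^{iny/p}\,\Pi(t,y)\,dy,\qquad0<\kappa_n\le C\sqrt n.$$

Suppose that $\tau^2\le1/(eC_0a)$. With $w=(1+iy)^{-1/p}$ we have $|w|\le1$ and $\Phi(t,y)=w\varphi(wt)$, so
$$\Pi(\tau u,y)=w^n\exp\Big(\sum_\ell c_\ell(w\tau)^{2\ell}\sum_j\theta_j^{2\ell}\Big).$$
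Replacing $u$ by another unit vector changes the exponent by at most
$$\sum_{\ell=2}^M(C_0\tau^2)^\ell d_\ell(V)+n(C_0\tau^2a)^M.$$
Now use $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$, the bound (4.3), and $\tau^{2\ell}e^{-c\tau^2}\le(C\ell)^\ell$. For larger $\tau$, use (4.3) and $e^{-c/a}\le(CMa)^M$.

This shows that $\|\psi-\psi\circ O\|_{L^1}$ obeys the asserted bound for every $O\in\mathrm O(k)$. Hence so does the uniform distance between the two densities. Both are supported in $B_{n^2}$, which proves the lemma. ∎

For the converse direction we pass to the product vector $Z$. Let $\varphi_V(t)=\prod_j\varphi(\langle v_j,t\rangle)$ be the characteristic function of $VZ$.

**Lemma 4.2.** *Assume either the gamma case, or (H) together with $s\to\infty$ and $s=o(n^{1/k})$. If $\Delta_n(V)\le e^{-s}$, then*
$$|\varphi_V(\tau u)-\varphi_V(\tau u')|\le3e^{-s}\qquad(\tau\in\mathbb R,\ |u|=|u'|=1).\tag{4.4}$$

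*Proof.* In the gamma case $Z$ is an independent multiple of $X^{(n)}$, and the claim is immediate.

In the other case put $F(x)=\varphi_V(e^xu)-\varphi_V(e^xu')$, and let $\Theta'$ be a copy of $\Theta_n$ independent of $Z$. Then $\Theta'Z=\|Z\|_p\,\Theta'Y$ is distributed as an independent multiple of $X^{(n)}$. Therefore
$$|\mathbb EF(x+\log\Theta')|\le2e^{-s}\qquad(x\in\mathbb R).\tag{4.5}$$

We have $|\varphi|\le1$ in some sector $|\arg t|\le c$. For $p=1$ this is clear from $\varphi(t)=(1+t^2)^{-1}$. For $p>1$ it holds near $0$ by Taylor's formula. Near infinity, rotating the two half-lines in the Fourier integral gives $\varphi(t)=O(1/|t|)$ in a sector. In between, it follows by compactness from $|\varphi|<1$ on $(0,\infty)$. Thus $F$ is holomorphic and bounded by $2$ in the strip $|\operatorname{Im}x|\le c$.

Let $m=\sup_{\mathbb R}|F|$ and assume $m\ge e^{-s}$. The three lines theorem gives $|F|\le Cm$ for $|\operatorname{Im}x|\le1/s$, so $|F'|\le Csm$ on $\mathbb R$. By (H) and $\|Z\|_p^p=n+O_{\mathbb P}(\sqrt n)$, there are constants $b_n'$ with $s(\log\Theta'-b_n')\to0$ in probability. Hence, uniformly in $x$ and $V$,
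$$|\mathbb EF(x+\log\Theta'-b_n')-F(x)|\le m\,\mathbb E\min(Cs|\log\Theta'-b_n'|,2)\le m/3.$$
Together with (4.5), this gives $m\le3e^{-s}$. ∎

**Lemma 4.3.** *Let $V\in\mathbb V_{n,k}$.*

(a) *If (4.4) holds, $1\le\ell\le s$ and $0<r\le1/(eC_0a)$, then*
$$|c_\ell|\,d_\ell(V)\,r^\ell\le Cn\,e^{-s+Cr}(Cs/\ell)^{2\ell}.$$

(b) *If $aD_\ell\ge2k$, then $d_\ell(V)\ge C^{-\ell}a^\ell$.*

*Proof.* (a) For $\tau^2\le r$ we have $|\log\varphi_V(\tau u)|\le2C_0r$. So (4.4) bounds the series
$$\log\varphi_V(\tau u)-\log\varphi_V(\tau u')=\sum_ic_i\tau^{2i}\sum_j\big(\langle v_j,u\rangle^{2i}-\langle v_j,u'\rangle^{2i}\big)$$
by $3e^{-s+2C_0r}$. The terms with $i>s$ contribute at most $a^{-1}\sum_{i>s}e^{-i}\le Cne^{-s}$. Apply (P1) on $[-\sqrt r,\sqrt r]$ to the remaining polynomial, which has degree at most $2s$.

(b) This is a stable form of the Delsarte–Goethals–Seidel bound [6]. For forms $P$ of degree $2\ell$, let
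$$\Lambda(P)=\sum_jP(v_j)-\sum_j|v_j|^{2\ell}\int P\,d\sigma.$$
For unit $u$ we have $|\Lambda(\langle\cdot,u\rangle^{2\ell})|\le d_\ell(V)$. Applying (P1), first in the variable $u$ and then to $P$, gives $|\Lambda(P)|\le C^\ell d_\ell(V)\sup_{\mathbb S^{k-1}}|P|$.

Let $\mathcal K$ be the reproducing kernel in $L^2(\sigma)$ of the forms of degree $\ell$, and let $u$ be the direction of a longest column. The form $P=\mathcal K(\cdot,u)^2$ satisfies $\sup P=P(u)=D_\ell^2$ on the sphere, and $\int P\,d\sigma=D_\ell$. Since $\sum|v_j|^2=k$,
$$a^\ell D_\ell^2-ka^{\ell-1}D_\ell\le C^\ell D_\ell^2\,d_\ell(V).\qquad∎$$

We turn to the two probabilistic estimates. From now on $g_1,\dots,g_n$ are independent standard Gaussian vectors in $\mathbb R^k$, and $G$ is the matrix with these columns. We take $V_{n,k}=(GG^T)^{-1/2}G$, which is independent of $GG^T$.

**Lemma 4.4.** *Let $\mathcal A\subset\mathbb N_0^k$ consist of $D$ non-zero multi-indices of degree at most $m$, and let it be invariant under permutations of the coordinates. Put $\Sigma=\frac1k\sum_{\alpha\in\mathcal A}|\alpha|$, where $|\alpha|$ is the degree. If $0<\delta\le1$ and*
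$$n\ge(1+\delta)\Sigma+(k+5)D,$$
*then $\big(\sum_{j}g_j^\alpha\big)_{\alpha\in\mathcal A}$ has a density bounded by $C^\Sigma(Cm)^D$, where $C=C(k,\delta)$.*

The leading term $\Sigma$ is optimal. Indeed, all $g_j$ lie in $B_\eta$ with probability of order $\eta^{kn}$ as $\eta\to0$, and the vector then lies in a set of volume $O(\eta^{k\Sigma})$.

*Proof.* For $\xi\in\mathbb R^{\mathcal A}$ put $P_\xi(x)=\sum\xi_\alpha x^\alpha$ and $\chi(\xi)=\mathbb Ee^{iP_\xi(g_1)}$. We bound the volume of $\Xi_\lambda=\{|\chi|\ge\lambda\}$ for $0<\lambda\le1/2$.

*Step 1: a sublevel set.* Consider the set where $i$ is the first index with $|\partial_iP_\xi|>T$. It meets each line in direction $e_i$ in at most $Cm$ intervals on which $\partial_iP_\xi$ is monotone. Van der Corput's first derivative test therefore gives
$$|\chi(\xi)|\le\mathbb P\big(\max_i|\partial_iP_\xi(g_1)|\le T\big)+Cm/T.$$
Take $T=C'm/\lambda$ and $R=C'/\lambda$ with $C'$ large. For $\xi\in\Xi_\lambda$, the set
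$$A_\xi=\{x\in[-R,R]^k:\max_i|\partial_iP_\xi(x)|\le T\}$$
has Gaussian measure, and hence volume, at least $\lambda/2$. By Euler's identity,
$$\Big|\sum_\alpha|\alpha|\,\xi_\alpha x^\alpha\Big|\le kRT\qquad(x\in A_\xi).\tag{4.6}$$

*Step 2: thick sets.* Call a subset of $\mathbb R$ *$h_1$-thick* if its length is at least $h_1$. Call $A\subset\mathbb R^k$ *$(h_1,\dots,h_k)$-thick* if the points of $\mathbb R^{k-1}$ over which its fibre has length at least $h_k$ form an $(h_1,\dots,h_{k-1})$-thick set. Such a set has volume at least $\prod h_i$.

Let $f(h)$ be the measure of the set over which the fibres of $A_\xi$ have length at least $h$. With $h_0=\frac\lambda4(2R)^{1-k}$ we have $\int_{h_0}^{2R}f\ge\lambda/4$. So some $h\le2R$ satisfies $hf(h)\ge c\lambda/\log(1/\lambda)$. Repeating this in the remaining coordinates shows that $A_\xi$ is $(h_1,\dots,h_k)$-thick with
$$\prod_ih_i\ge c\lambda/\log^{k-1}(1/\lambda)\ge v:=c_\delta\lambda^{1+\delta}.$$

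Order the monomials lexicographically, comparing the exponent of $x_k$ first. If $P$ equals $x^\alpha$ plus lower monomials, then (P2) and induction on $k$ show that
$$A_\xi\cap\Big\{|P|\ge\prod_i(h_i/8)^{\alpha_i}\Big\}\quad\text{is }(h_1/2,\dots,h_k/2)\text{-thick}.\tag{4.7}$$

*Step 3: Vandermonde determinants.* List $\mathcal A$ increasingly as $\alpha^{1},\dots,\alpha^{D}$. For points $y_j\in\mathbb R^k$, put $U_r=\det(y_j^{\alpha^i})_{i,j\le r}$ and $U_0=1$. As in the theory of the transfinite diameter [19], the ratio $U_r/U_{r-1}$ equals $y_r^{\alpha^r}$ plus lower monomials in $y_r$.

Choose $y_1,\dots,y_D$ successively by (4.7). Symmetry of $\mathcal A$ gives $\sum_\alpha\alpha_i=\Sigma$ for every $i$. Hence $|U_D|\ge(8^{-k}v)^\Sigma$ on a subset of $A_\xi^D$ of volume at least $(2^{-k}v)^D$.

Conversely, fix points with $|U_D|\ge(8^{-k}v)^\Sigma$. The set of $\xi$ for which (4.6) holds at all of them has volume at most $(2kRT)^D(8^{-k}v)^{-\Sigma}$. By Fubini's theorem,
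$$\operatorname{vol}(\Xi_\lambda)\,(2^{-k}v)^D\le(2R)^{kD}(2kRT)^D(8^{-k}v)^{-\Sigma}.$$
Thus
$$\operatorname{vol}(\Xi_\lambda)\le C^\Sigma(Cm)^D\lambda^{-(1+\delta)\Sigma-(k+4)D}.$$
Summing over dyadic $\lambda$ gives $\int|\chi|^n\le C^\Sigma(Cm)^D$, and Fourier inversion finishes the proof. ∎

**Lemma 4.5.** *Let $M$ be an integer with $n^c\le M\le Cn^{1/(k+1)}$, and let $\delta_1,\dots,\delta_M\in(0,1]$. With probability at least*
$$(\log n)^{-CM^{k+1}}\prod_{\ell=1}^M\delta_\ell^{D_{2\ell}},$$
*we have $d_\ell(G)\le\delta_\ell$ for all $\ell\le M$, and also*
$$\max_j|g_j|\le3\log n,\qquad\sum_j|g_j|^2\ge kn/2,\qquad\#\{j:|g_j|\le1/20\}\ge K.\tag{4.8}$$

*Proof.* Put $R=\log n$ and $h=M^{-1-1/(2k)}$. Consider the $N\asymp R^kM^{k+1/2}$ grid cubes $Q$ of side $h$ that meet $B_R$, and let $\gamma'$ be the Gaussian measure conditioned on their union. An integer $q$, and then a constant $C_1$, will be chosen below. Set $L=\lceil C_1N\rceil$ and $n'=n-L$. Then
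$$LR^2=o(M^{k+1}),\qquad\text{and in particular }LR^2=o(n).\tag{4.9}$$
Let $\mathcal P_\ell$ be the space of forms of degree $2\ell$ with spherical mean zero, and $\mathcal P=\bigoplus_{\ell=1}^M\mathcal P_\ell$.

*Step 1: the first $n'$ points.* Choose non-negative integers $n_Q$ with sum $n'$ and $|n_Q-n'\gamma'(Q)|\le1$. We have $\gamma'(Q)\ge e^{-R^2}$, and all $n'$ points lie in $B_R$ with probability tending to $1$. By the method of types [7, Lemma 2.1.9], every cube $Q$ receives exactly $n_Q$ of these points with probability at least $e^{-CNR^2}$. This event implies the last two assertions of (4.8).

Condition on it, and rescale a cube $Q$ to the unit cube, with coordinates $y$. We claim that, with probability at least $n^{-C}$,
$$\Big|\sum_{j\le n':\,g_j\in Q}y(g_j)^\alpha-n'\int_Qy^\alpha\,d\gamma'\Big|\le C\qquad(|\alpha|\le q).\tag{4.10}$$
For bounded $n_Q$ this is trivial. Since $hR\to0$, the law of a rescaled point is an equal mixture of the uniform law and some other law. Condition on which points are of uniform type and on the positions of the others. By Chebyshev's inequality, with probability at least $1/2$ there are at least $n_Q/4$ uniform points, and the conditional means of the sums in (4.10) are within $C\sqrt{n_Q}$ of their means. Then (2.2) proves the claim.

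The cubes are conditionally independent, so the whole event has probability at least $e^{-CNR^2}$. Fix a configuration in it. On each $Q$, let $f$ be the polynomial of degree at most $q$ whose moments are the differences in (4.10), and let $f=0$ elsewhere. Then $|f|\le Ch^{-k}$ and $\int f=0$. The signed measure
$$\sum_{j\le n'}\delta_{g_j}-n'\gamma'-f\,dx$$
has total variation at most $Cn$, and on each cube it annihilates the polynomials of degree at most $q$.

Every $P\in\mathcal P$ has Gaussian integral zero over $B_R$, and the Gaussian mass outside $B_R$ is smaller than every power of $1/n$. Taylor's formula and (P3) therefore give
$$\Big|\sum_{j\le n'}P(g_j)-\int Pf\,dx\Big|\le Cn(Mh)^{q+1}\sup_{B_{2R}}|P|\qquad(P\in\mathcal P).\tag{4.11}$$

*Step 2: the last $L$ points.* Let $\nu$ be the projection to $\mathbb R^k$ of the uniform distribution on $2R\,\mathbb S^k$, and equip $\mathcal P$ with the norm of $L^2(\nu)$. The density of $\nu$ is at least $cR^{-k}$ on $B_{2R}$. For $C_1$ large we thus have $L\nu-f\,dx=Lw\nu$ with $1/2\le w\le3/2$.

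Proposition 2.1 gives $x=(x_1,\dots,x_L)\in B_{2R}^L$ with $\sum P(x_j)=L\int Pw\,d\nu$ for all $P$ of degree at most $4M$. For $P\in\mathcal P$ it follows that
$$\sum_jP(x_j)=-\int Pf\,dx,\qquad\sum_j|\nabla P(x_j)|^2\ge\frac L2\int|\nabla P|^2d\nu\ge\|P\|^2.\tag{4.12}$$
The last step uses the Poincaré inequality on the sphere and $L/R^2\to\infty$.

Define $F:\mathbb R^{kL}\to\mathcal P^*$ by
$$F(y)(P)=\sum_{j\le n'}P(g_j)+\sum_{j\le L}P(y_j).$$
By (4.12), $DF(x)$ is onto, with singular values at least $1$. By (P3) and (P4), $\|DF\|$ and $\|D^2F\|$ are at most $n^3$ within distance $n^{-3}$ of $x$. Since $Mh=M^{-1/(2k)}$, (4.11), (4.12) and (P4) allow us to fix $q$ so large that $\|F(x)\|\le n^{-3}/16$.

Complete $F$ to a map between spaces of equal dimension by adjoining the orthogonal projection of $y-x$ onto $\ker DF(x)$. By the inverse function theorem, the image of the ball of radius $n^{-3}/2$ about $x$ contains the ball of radius $n^{-3}/4$ about $(F(x),0)$. On the former ball, the Jacobian is at most $n^{CL}$ and the Gaussian density is at least $e^{-CLR^2}$. So for every Borel set $U\subset\{\|\Lambda\|\le n^{-3}/16\}$, the vector $y=(g_{n'+1},\dots,g_n)$ satisfies
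$$\mathbb P\big(F(y)\in U,\ |y-x|\le1\big)\ge e^{-CLR^2}\operatorname{vol}(U).\tag{4.13}$$

*Step 3: the target set.* Choose an $L^2(\sigma)$-orthonormal basis of each $\mathcal P_\ell$. By (P1) and (P4), the Euclidean norm that makes their union orthonormal agrees with that of $L^2(\nu)$ up to a factor $R^{CM}$. Let $U$ consist of the functionals bounded by $R^{-C'M}\delta_\ell$ on the basis of $\mathcal P_\ell$, for every $\ell$.

For $C'$ large, (4.13) applies to $U$. Moreover $F(y)\in U$ implies $d_\ell(G)\le\delta_\ell$, because $\langle\cdot,u\rangle^{2\ell}-\langle\cdot,u'\rangle^{2\ell}\in\mathcal P_\ell$. As $\dim\mathcal P\le CM^k$,
$$\operatorname{vol}(U)\ge R^{-CM^{k+1}}\prod_\ell\delta_\ell^{D_{2\ell}}.$$
Together with (4.9), this proves the lemma. ∎

*Proof of Theorem 3.1.* Write $s=s_n$, and put
$$M_0=\frac s{\log(n/s)},\qquad M=\min(M_0,M_*),\qquad S=\sum_{1\le\ell\le M}D_{2\ell}\big(s-\ell\log(n/s)\big).$$
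From $D_{2\ell}\sim(2\ell)^{k-1}/(k-1)!$ we get
$$\sum_{\ell\le M}D_{2\ell}\sim\frac{(k+1)n}{2M}\Big(\frac M{M_*}\Big)^{k+1},\qquad\sum_{\ell\le M}\ell D_{2\ell}\sim\frac{kn}2\Big(\frac M{M_*}\Big)^{k+1}.\tag{4.14}$$
Hence $S\sim\frac n2\log(n/s)\,J(M_0/M_*)$ and $S\asymp M^ks$. It suffices to show that the probability equals $\exp(-S+o(M^ks))$. Note that for $\ell=O(s/\log n)$, the factors $C^\ell$, $(\log n)^{C\ell}$, $(Cs/\ell)^{2\ell}$ and $n^C$ are all $e^{o(s)}$.

*Upper bound.* Fix $\delta\in(0,1/4)$ and suppose that $\Delta_n(V)\le e^{-s}$. Lemma 4.2 gives (4.4).

We first show that $a<(\log n)/s$. Otherwise, take a good $\ell\in[2ks/\log n,\,4ks/\log n]$ and $r=1/(eC_0a)$. Since $D_\ell\ge\ell$, both parts of Lemma 4.3 apply. They give $C^{-\ell}\le e^{-s+o(s)}$, which is impossible.

We may therefore take $r=s/(eC_0\log n)$ in Lemma 4.3(a). Uniformly in $V$, this gives
$$d_\ell(V)\le e^{-s+o(s)}s^{-\ell}\qquad\text{for good }\ell\le M.$$
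The event $\|(GG^T/n)^{1/2}-I_k\|_{\rm op}\le e^{-C's}$ is independent of $V_{n,k}$, and the Wishart density shows that its probability is at least $e^{-Cs}$. Take $C'$ large. On the intersection of this event with $\{\Delta_n(V_{n,k})\le e^{-s}\}$, inequality (4.1) yields
$$d_\ell(G)\le\delta_\ell:=e^{-s+o(s)}(n/s)^\ell\qquad\text{for good }\ell\le M.$$
On the sphere, $\sum_j\langle g_j,u\rangle^{2\ell}$ is then within $2\delta_\ell$ of $y_\ell|u|^{2\ell}$ for some $y_\ell\in\delta_\ell\mathbb Z\cap[0,2n^\ell]$. There are at most $e^{Cs}$ choices for each $y_\ell$.

Let $\mathcal A$ consist of all $\alpha$ with $|\alpha|=2\ell$ for some good $\ell\le(1-\delta)M$. By (P1), the vector $(\sum_jg_j^\alpha)_{\alpha\in\mathcal A}$ lies in one of at most $e^{CMs}$ fixed boxes with sides $C^M\delta_{|\alpha|/2}$. By (4.14), $\Sigma\le(1-\delta)^{k+1}n+o(n)$ and $|\mathcal A|=o(n)$. So Lemma 4.4 bounds the density of this vector by $e^{CM^{k+1}}$.

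The omitted values of $\ell$ contribute at most $C\delta M^ks$ to $S$, with $C$ depending only on $k$. Since $Ms+M^{k+1}=o(M^ks)$,
$$\log\mathbb P\big(\Delta_n(V_{n,k})\le e^{-s}\big)\le-S+C\delta M^ks+o(M^ks).$$
Now let $\delta\to0$.

*Lower bound.* Define $\eta\in(0,1]$ by
$$(\eta^2s/n)^M=e^{-s}.$$
Thus $\eta<1$ exactly when $M_0>M_*$. Put $L_0=\lceil n^{1-1/k}\rceil$ and $M'=\lceil C_2s/\log n\rceil$, and set
$$\delta_1=e^{-C_3s},\qquad\delta_\ell=e^{-s(1-\ell/M)}\quad(2\le\ell\le M).$$
Here $C_2$ and then $C_3$ are chosen large. We define an event $\mathcal E$ as follows.

* If $\eta=1$, it is the event of Lemma 4.5, with $\lfloor M\rfloor$ in place of $M$.
* If $\eta<1$, we require that event of the first $n-L_0$ columns divided by $\eta$. We also require the last $L_0$ columns to be within $e^{-C_3s}$ of the points $\sqrt{kn/L_0}\,z_j$, where $(z_j)$ is a spherical $2M'$-design on $\mathbb S^{k-1}$. Such a design exists by Proposition 2.1, since $\beta<1/k$.

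The standard Gaussian density on $\mathbb R^k$ is everywhere at least $\eta^k$ times the density of $\eta g_1$. If $\eta<1$, the condition on the last columns has probability at least $e^{-Cn-CL_0s}=e^{-o(M^ks)}$. Hence Lemma 4.5 gives
$$-\log\mathbb P(\mathcal E)\le\frac{kn}2\log\eta^{-2}+\sum_{\ell\le M}D_{2\ell}\,s\Big(1-\frac\ell M\Big)+o(M^ks)=S+o(M^ks).$$
The equality follows from $s/M=\log(n/s)+\log\eta^{-2}$ and, when $\eta<1$, from (4.14) with $M=M_*$.

On $\mathcal E$ we have $GG^T=\lambda I_k+O(ne^{-C_3s})$ for some $\lambda\ge n/2$. By (4.8), the frame $V=V_{n,k}$ satisfies the hypotheses of Lemma 4.1, with $a\le C/L_0$. Since $\beta<1-1/k$, a large $C_2$ ensures $(CM'a)^{M'}\le e^{-s}$.

An exact design contributes nothing to $d_\ell$ for $\ell\le M'$. So (4.1) gives, for $C_3$ large and $2\le\ell\le M'$,
$$(C\ell)^\ell d_\ell(V)\le e^{-s}+C^\ell e^{-s\ell/M}\times\begin{cases}\delta_\ell,&\ell\le M,\\n(3\log n)^{2\ell},&\ell>M.\end{cases}$$
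Each of these bounds is at most $e^{-s+o(s)}$. By Lemma 4.1, $\Delta_n(V_{n,k})\le e^{-s+o(s)}$ on $\mathcal E$.

Finally, apply this with $(1+\delta)s$ in place of $s$, use $J(tx)\le t^{k+1}J(x)$ for $t\ge1$, and let $\delta\to0$. ∎

*Proof of Corollary 3.2.* For $x\in(0,\infty)$, apply Theorem 3.1 with $s_n=\frac k{k+1}xM_*\log n$. The probability that the variable in question is at least $x$ equals
$$\exp\Big(-\Big(\frac k{2(k+1)}J(x)+o(1)\Big)n\log n\Big).$$
Since $J$ is continuous and strictly increasing from $0$ to $\infty$, these tail asymptotics imply the LDP. ∎

*Proof of Theorem 3.3.* Let $M=\lfloor cn^{1/(k-1)}\rfloor$ with $c$ small. Take $K$ zero columns, and let the remaining columns be a spherical $2M$-design multiplied by $\sqrt{k/(n-K)}$. This is an element of $\mathbb V_{n,k}$ with $d_\ell(V)=0$ for $\ell\le M$. Lemma 4.1 gives $\Delta_n(V)\le n^C(CM/n)^M$, which is the upper bound.

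Conversely, suppose that $\Delta_n(V)\le e^{-s}$ in the gamma case. Choose a good $\ell\asymp n^{1/(k-1)}$ with $D_\ell\ge2n$. We may assume $s\ge\ell$. Since $a\ge k/n$, Lemma 4.3(b) applies. Combining it with Lemma 4.2 and with Lemma 4.3(a) for $r=\min(1/a,\ell)/(eC_0)$ gives
$$\frac s\ell-2\log\frac s\ell\le C+\log\max(1,n/\ell).$$
Hence $s\le Cr_{n,k}$. ∎

*Proof of Lemma 3.4.* For $p=1$ we have $|c_\ell|=1/\ell$. Let $p>1$, $q=p/(p-1)$ and
$$H(z)=\int_0^\infty e^{zx-x^p/p}\,dx.$$
Then $\varphi(-iz)$ is proportional to the even entire function $H(z)+H(-z)$, which has finite order. Let $\zeta$ run through the squares of its zeros, one for each pair $\pm z$, counted with multiplicity. Hadamard's factorization gives
$$\ell\,|c_\ell|=\Big|\sum_\zeta\zeta^{-\ell}\Big|\qquad\text{for large }\ell.\tag{4.15}$$

*Step 1.* We show that for each $\delta>0$ there is a radius $\varrho$ such that $\sum_{|\zeta|=\varrho}\zeta^{-\ell}$ vanishes only on a set of $\ell$ of density at most $\delta$.

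If $p\in\{4,6,\dots\}$, Pólya [17] proved that $\varphi$ has infinitely many zeros, all of them real. Then all $\zeta$ are negative, and $\varrho=|\zeta|$ works for any of them.

For the remaining $p$ we locate the large zeros in the closed first quadrant. Integrating along $\arg x=-\pi/(4p)$, Watson's lemma gives there
$$H(-z)=z^{-1}-\Gamma(p)z^{-1-p}+O(|z|^{-1-2p}).\tag{4.16}$$
To treat $H(z)$, put $w=z^q$ and $\psi(y)=y-y^p/p$. For $0\le\arg w<\pi/2$,
$$H(z)=z^{q-1}\int_0^\infty e^{w\psi(y)}\,dy.$$
Fix a small $\varepsilon'>0$ and a much smaller $\varepsilon>0$, and distinguish three sectors.

* If $\arg w\le\pi/2-\varepsilon$, Laplace's method at $y=1$ gives $H(z)\sim Bz^{q/2-1}e^{w/q}$, where $B=\sqrt{2\pi/(p-1)}$.
* If $\arg w\ge\pi/2+\varepsilon$, integrating along $\arg x=\pi/(2p)$ shows that $H(z)$ has the expansion (4.16) with $z$ replaced by $e^{-i\pi}z$.
* If $|\arg w-\pi/2|\le\varepsilon$, use the contour $y=r\exp(i\varepsilon'\max(1-r,-1))$, $r\ge0$. On it $\operatorname{Im}\psi>0$ except at $y=0$ and $y=1$, so the part away from these two points is $O(e^{-c|w|})$. The saddle $y=1$ contributes the expression from the first sector, and the endpoint $y=0$ contributes the expression from the second.

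In $H(z)+H(-z)$ the terms of order $z^{-1}$ cancel, leaving $Az^{-1-p}$ with $A=\Gamma(p)(e^{i\pi p}-1)\ne0$. So there are no large zeros in the first two sectors. In the third,
$$z^{1+p}\big(H(z)+H(-z)\big)=A+o(1)+(B+o(1))e^{\omega},\qquad\omega=w/q+(q/2+p)\log z.$$
By Rouché's theorem in the variable $\omega$, the large zeros are simple, and there is exactly one with $\omega=\log(-A/B)+2\pi ij+o(1)$ for each large $j$. The corresponding values $w_j$ satisfy
$$|w_j|=2\pi qj+\mathrm{const}+o(1),\qquad\operatorname{Re}w_j\sim-(q/2+p)\log j.$$
Their moduli are eventually distinct. Their arguments tend to $\pi/2$ without being equal to it, and so take infinitely many values.

We therefore have circles containing exactly two of the $\zeta$, namely $\varrho e^{\pm i\vartheta}$, for infinitely many $\vartheta\in(0,\pi)$. Choose one for which $\vartheta/\pi$ is irrational or has denominator at least $1/\delta$. Then $\cos(\ell\vartheta)=0$ only on a set of density at most $\delta$.

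*Step 2.* Let $\zeta_1,\dots,\zeta_d$ be the $\zeta$ of modulus at most $\varrho$. The points $((|\zeta_i|/\zeta_i)^\ell)_{i\le d}$ are equidistributed in a closed subgroup of the torus, which has finitely many connected components. To each modulus that occurs, associate the sum of the corresponding coordinates. On each component this function is real analytic, so it vanishes either identically or only on a null set.

By Step 1, the components on which the function for $\varrho$ vanishes identically have total measure at most $\delta$. On every other component, select the smallest modulus whose function does not vanish identically. For some $b>0$, the selected functions exceed $b$ in absolute value outside a closed set of measure at most $\delta$.

Consequently, for all large $\ell$ outside a set of upper density at most $2\delta$, the selected modulus dominates in (4.15): smaller moduli contribute zero, and larger ones contribute exponentially less. For these $\ell$ we have $|c_\ell|\ge b\varrho^{-\ell}/(2\ell)$. Replacing $\delta$ by $\delta/2$ completes the proof. ∎
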